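# Anomalous dynamical typicality in pinned harmonic crystals

Claude

*Autonomous unpublished manuscript*

## Abstract

Nessi and Reimann showed that macroscopic observables of classical lattice systems with summable response and independent initial data are concentrated at any fixed time. We determine, up to logarithmic factors, how far their bounds can be improved for the pinned nearest-neighbor harmonic crystal on a torus of $n=L^d$ sites. Let $\tau=\min(1+t,L)$. For all bounded product initial distributions and all observables with partial derivatives at most $1/n$, the variance at time $t$ is $O(\tau^{d/2}/n)$, in place of their $O(\tau^d/n)$, and a deviation $\epsilon$ has probability at most $C\exp\{-cn\epsilon^2(\epsilon^2+\tau^{-d/2})\}$.

Our main result is a converse for identically distributed initial momenta with finitely many (at least two) values. At every time between a constant and $L$, suitably constructed observables attain the variance bound and, for small $\epsilon$, the tail exponent, up to logarithms. To this accuracy, the best time-independent bounds therefore have variance $n^{-1/2}$ instead of $n^{-1}$, and exponent $n\epsilon^4$ instead of $n\epsilon^2$. For initial data uniformly distributed on intervals, the variance stays $O(1/n)$ at all times.

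## 1 Introduction

A relaxation experiment on a macroscopic body can be repeated with the same outcome, although its microscopic initial state cannot be prepared twice. Dynamical typicality accounts for this: most members of a suitable ensemble follow nearly the same macroscopic history. One would also like to know how large the remaining scatter is. Experience with equilibrium suggests that an intensive quantity of $n$ degrees of freedom has a variance of order $1/n$ and Gaussian tails.

For quantum systems, typicality bounds that do not depend on time are well established [1, 2]. A classical counterpart was obtained by Nessi and Reimann [3]. They take the initial variables to be independent and bounded, but otherwise arbitrary, and assume that $\sum_j|\partial x_j(t)/\partial x_i(0)|\le K(t)$. Let us call an observable $g$ *normalized* if

$$|g(\vec x)-g(\vec x')|\le \frac1n\|\vec x-\vec x'\|_1 . \tag{1}$$

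For smooth $g$, this says that all partial derivatives are at most $1/n$ in modulus. Their result for $g_t:=g(\vec x(t))$ then reads

$$\mathrm{Var}[g_t]\le \frac{CK(t)^2}{n},\qquad \mathrm{Prob}(|g_t-E[g_t]|\ge\epsilon)\le 2e^{-cn\epsilon^2/K(t)^2}. \tag{2}$$

As they point out, these bounds eventually lose their content, while the variance in their rotor simulations stays near its initial value.

This raises the question of whether the time dependence can be removed, at least for dynamics without any instability. We answer it for the pinned harmonic crystal on a torus of $n=L^d$ sites, defined in Eq. (25). For this system, the best choice of $K(t)$ grows like $t^{d/2}$ until $t=L$, so that (2) is empty once a wave has crossed the sample. With $\tau:=\min(1+t,L)$, we first show that

$$\mathrm{Var}[g_t]\le \frac{C\tau^{d/2}}{n},\qquad \mathrm{Prob}(|g_t-E[g_t]|\ge\epsilon)\le Ce^{-cn\epsilon^2(\epsilon^2+\tau^{-d/2})} \tag{3}$$

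for all $t\ge0$, all normalized $g$, and all independent initial data in $[-1,1]$.

Our main result is that (3) cannot be improved beyond logarithms. Let the initial momenta be independent and identically distributed (i.i.d.), with finitely many and at least two values. Then there are constants $t_0$ and $\epsilon_0>0$ with the following properties. For every $t_0\le t\le L$, some normalized observable satisfies

$$\mathrm{Var}[g_t]\ge \frac{c\,t^{d/2}}{n\ln^2t}. \tag{4}$$

For every such $t$ and every $0<\epsilon\le\epsilon_0$, some normalized observable satisfies

$$\mathrm{Prob}(g_t-E[g_t]\ge\epsilon)\ge c\,e^{-C\ell^4n\epsilon^2(\epsilon^2+t^{-d/2})},\qquad \ell:=\ln\min(1/\epsilon,t). \tag{5}$$

The same holds for momentum densities made of two sufficiently narrow peaks. The Hamiltonian and the single-site distribution are fixed, whereas the observables depend on $n$, on $t$ and, in (5), on $\epsilon$. One consequence is that a bounded observable can meet the definition of "macroscopic" in Ref. [3] and still have fluctuations of order one at $t=L$.

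The exponents can be understood as follows. Changing $k$ momenta in a region of $b\sim t^d$ sites creates a wave of Euclidean norm $\sqrt k$. If dispersion spreads it evenly, its $\ell^1$ norm becomes $\sqrt{kb}$. The number of momenta with a given value fluctuates by $k\sim\sqrt b$, so each region can contribute $b^{3/4}/n$ to a normalized observable. The $n/b$ regions together give a variance $\sqrt b/n$. The difficulty is that some changes create wave packets which spread much less, and the observable must obey (1) for all of them. We show that a typical initial state admits no change that would spoil the estimate by more than a logarithm.

Several ingredients are known. Non-convex Euclidean Lipschitz functions of $b$ random signs can fluctuate by $b^{1/4}$ [4]. This does not give (4), because condition (1) is much more restrictive and forbids such fluctuations at $t=0$. Our covering step is Maurey's sampling argument [5], as used in compressed sensing by Rudelson and Vershynin [6] and, with exceptional coordinates allowed, by Haviv and Regev [7]. That entries at the ends of their range constrain the possible perturbations is familiar from the recovery of binary signals [8]. The dispersive estimate comes from Sogge and Stein [9].

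Apart from Ref. [3], the closest works concern the evolution of concentration bounds under stochastic dynamics [10] and under finitary codings [11], and the typicality of particular observables in harmonic chains [12]. We are not aware of an earlier lower bound like (4) or (5).

Section 2 collects the probabilistic tools and derives upper and lower bounds under general conditions on the dynamics. Section 3 verifies these conditions for harmonic crystals, first for times up to $L$ and then, under additional assumptions, for most late times. Section 4 summarizes the results and states what remains open.

## 2 General results

We begin with the probabilistic estimates and then apply them to the dynamics. The symbols $c,C$ denote positive constants which may change from line to line. They never depend on the system size, the time, the threshold $\epsilon$, or the observable.

### 2.1 Concentration of measure

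Let $f$ be a function of independent variables which changes by at most $c_i$ when the $i$-th variable is altered. The exponential form of McDiarmid's inequality [13] is

$$E\big[e^{\beta(f-E[f])}\big]\le\exp\Big(\frac{\beta^2}{8}\sum_ic_i^2\Big),\qquad\beta\in\mathbb R. \tag{6}$$

For sums, it yields Hoeffding's inequality. We will also use the Chernoff bound, by which a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. Two further estimates are standard, and we include their short derivations.

First, let $x_1,\dots,x_b\in[-1,1]^\nu$ be independent, with $\nu$ fixed, and suppose that $|f(\vec x)-f(\vec x')|\le\|\vec x-\vec x'\|_2$. Let $A$ be the set where $f$ is at most its median, and let $d_H(\vec x)$ be the least number of the $x_i$ that must be changed to reach $A$. Applying (6) to $d_H$ with both signs of $\beta$ gives, for $\beta>0$,

$$\mathrm{Prob}(A)\,\mathrm{Prob}(d_H\ge r)\,e^{\beta r}\le E[e^{-\beta d_H}]\,E[e^{\beta d_H}]\le e^{\beta^2b/4}.$$

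The choice $\beta=2r/b$ yields $\mathrm{Prob}(d_H\ge r)\le2e^{-r^2/b}$. If $f$ exceeds its median by $u$, then $d_H\ge u^2/(4\nu)$. The same argument applies to $-f$. Integrating these tails shows that mean and median differ by at most $Cb^{1/4}$. Hence

$$\mathrm{Prob}(|f-E[f]|\ge u)\le Ce^{-cu^4/b}. \tag{7}$$

In particular, $(f-E[f])/b^{1/4}$ is centered and has sub-Gaussian tails, uniformly in $b$. Equivalently [13],

$$E\big[e^{\beta(f-E[f])}\big]\le e^{C\beta^2\sqrt b}. \tag{8}$$

Second, let $Y_1,\dots,Y_Q\in[0,1]$ be independent, with variances at least $v_0>0$. A centered sum $S$ of $b$ of them satisfies $v_0b\le E[S^2]\le b$ and $E[S^4]\le3b^2$. By Hölder's inequality,

$$E[\max(S,0)]=\tfrac12E|S|\ge\frac{E[S^2]^{3/2}}{2E[S^4]^{1/2}}\ge c\sqrt b.$$

The Paley–Zygmund inequality then gives $\mathrm{Prob}(S\ge\beta\sqrt b)\ge\beta$ for some $\beta=\beta(v_0)\in(0,1)$. Given $0<u\le\beta Q/2$, split the variables into $l=\lceil2u^2/(\beta^2Q)\rceil\le Q$ groups of size at least $Q/(2l)$. With probability at least $\beta^l$, every group has such a deviation, and the total is at least $\beta\sqrt{Ql/2}\ge u$. Thus

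$$\mathrm{Prob}\Big(\sum_i(Y_i-E[Y_i])\ge u\Big)\ge c\,e^{-Cu^2/Q}\qquad\text{for }0<u\le cQ, \tag{9}$$

with constants depending only on $v_0$.

### 2.2 Concentration of measure applied to stable lattice dynamics

Each of $n$ sites carries $\nu$ real coordinates, and the state evolves as $\vec x(t)=\Phi_t(\vec x(0))$. Norms refer to all $\nu n$ coordinates. Initially, the sites are independent and all coordinates lie in $[-1,1]$. As for the rotor momenta in Ref. [3], no bound is imposed at later times.

We fix $t$ and impose two conditions, which involve a constant $\kappa\ge1$. The first is stability:

$$\|\Phi_t(\vec x)-\Phi_t(\vec x')\|_2\le\kappa\|\vec x-\vec x'\|_2. \tag{10}$$

The second says that perturbations have spread over a volume of order at most $b$. Namely, the lattice can be divided into at most $\kappa n/b$ blocks of at most $b$ sites, such that

$$\|\Phi_t(\vec x)-\Phi_t(\vec x')\|_1\le\kappa\sqrt b\,\|\vec x-\vec x'\|_2 \tag{11}$$

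whenever $\vec x$ and $\vec x'$ differ in only one block. The dynamics need not be linear.

Let $g$ be normalized. As a function of the initial data in one block, $g_t$ has Euclidean Lipschitz constant $\kappa\sqrt b/n$. This remains true after averaging over any of the other blocks. We reveal the blocks one at a time and apply (8) to each martingale increment, obtaining

$$E\big[e^{\beta(g_t-E[g_t])}\big]\le\exp\Big(C\beta^2\,\frac nb\,\frac b{n^2}\,\sqrt b\Big)=\exp\Big(\frac{C\beta^2\sqrt b}{n}\Big).$$

This bounds the variance by $C\sqrt b/n$ and the probability of a deviation $\epsilon$ by $2e^{-cn\epsilon^2/\sqrt b}$.

On the other hand, (10) and the Cauchy–Schwarz inequality show that $g_t$, as a function of the whole initial state, has Euclidean Lipschitz constant $\kappa\sqrt{\nu/n}$. By (7) with $b=n$, the same probability is at most $Ce^{-cn\epsilon^4}$. Taking the geometric mean of the two tail bounds, we conclude that (10) and (11) imply

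$$\mathrm{Var}[g_t]\le\frac{C\sqrt b}{n},\qquad\mathrm{Prob}(|g_t-E[g_t]|\ge\epsilon)\le Ce^{-cn\epsilon^2(\epsilon^2+b^{-1/2})}. \tag{12}$$

In two situations, (10) alone gives $\mathrm{Var}[g_t]\le C/n$.

* The initial coordinates are independent and uniform on intervals, as in the simulations of Ref. [3]. The Poincaré inequality for a box gives $\mathrm{Var}[g_t]\le C\,E\|\nabla g_t\|_2^2\le C/n$.
* The dynamics is linear and the Hessian of $g$ has operator norm $O(1/n)$. This covers spatial averages of terms with fixed range and bounded first and second derivatives. Resampling site $i$ changes $g_t$ by at most $C|\nabla_ig_t|+C/n$, and the Efron–Stein inequality [13] gives the claim.

An example with a growing variance must avoid both situations.

### 2.3 Lower bounds for dispersive lattice dynamics

We now assume that some initial information can be recovered from $\vec y:=\vec x(t)$ by linear measurements with small coefficients. The measurements are given by matrices $T^B$, $B=1,\dots,Q$, each with $M$ rows and $\nu n$ columns, where $n/\kappa\le QM\le n$. We require three properties.

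First, the $QM$ entries of the vectors $z^B:=T^B\vec y$ are independent and have a *gap*. That is, there are constants $a\in\mathbb R$, $\gamma>0$ and $\rho\in(0,1)$ such that each entry lies in $[a-\gamma/20,a]$ with probability $\rho$, and is at most $a-\gamma$ otherwise. We call these two cases *up* and *down*.

Second, the matrices are *flat*:

$$|T^B_{ij}|\le\kappa/\sqrt M. \tag{13}$$

Third, they are *local*. There are sets $J_B$ of at most $\kappa M$ columns, such that every column $j$ belongs to at most $\kappa$ of them and

$$\sum_{B:\,j\notin J_B}\max_i|T^B_{ij}|\le\kappa/M. \tag{14}$$

In this subsection, constants depend only on $\kappa,\gamma,\rho$, and $M$ is assumed to exceed such a constant. We fix an integer $k$ with $\sqrt M\le k\le M$ and define

$$\Lambda:=\ln\frac{eM}{k},\qquad s:=\Big\lfloor\frac{\theta k}{\Lambda}\Big\rfloor,\qquad R:=\frac{r\sqrt{kM}}{\Lambda}. \tag{15}$$

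Here $\theta\in(0,1)$ is chosen so that $\theta[2+\ln(6\kappa/\theta)]\le\rho/32$. Then $r\in(0,\gamma/5]$ is chosen so that

$$\alpha:=\frac{\theta\gamma^2}{100\kappa^2r^2}\ge\ln\frac8\rho.$$

Note that $\Lambda\ge1$, $\alpha>1$, and $s\ge\theta k/(2\Lambda)$ for large $M$.

**A small covering family.** Fix $B$. Let $\mathcal N_B$ consist of all vectors

$$u=\frac Rs\sum_{l=1}^sT^B\chi_l,$$

where each $\chi_l$ is either zero or a signed coordinate vector $\pm e_j$ with $j\in J_B$. The order of the $\chi_l$ is irrelevant, so $|\mathcal N_B|\le\binom{2|J_B|+s}{s}\le(3e\kappa M/s)^s$. Consequently,

$$\ln|\mathcal N_B|\le s\Big[\ln\frac{6\kappa}\theta+\Lambda+\ln\Lambda\Big]\le\theta k\Big[2+\ln\frac{6\kappa}{\theta}\Big]\le\frac{\rho k}{32}. \tag{16}$$

Let $w$ be supported in $J_B$, with $\|w\|_1\le R$. Draw the $\chi_l$ independently, taking $\mathrm{sign}(w_j)e_j$ with probability $|w_j|/R$, and zero with the remaining probability. Then $u_i$ has mean $(T^Bw)_i$ and is an average of $s$ terms bounded by $\kappa R/\sqrt M$. By Hoeffding's inequality, it differs from its mean by more than $\gamma/5$ with probability at most

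$$2\exp\Big(-\frac{s\gamma^2M}{50\kappa^2R^2}\Big)\le2e^{-\alpha\Lambda}\le2e^{-\alpha}\frac kM\le\frac{\rho k}{4M}.$$

The expected number of such indices is at most $\rho k/4$. Hence, for each such $w$, there is a $u\in\mathcal N_B$ with

$$|u_i-(T^Bw)_i|\le\gamma/5\quad\text{for all but at most }\rho k/4\text{ indices }i. \tag{17}$$

**Separation of typical states.** Call $z\in\mathbb R^M$ *admissible* if each entry is up or down, and let $U(z)$ be its number of up entries. For $u\in\mathcal N_B$, put $I(u):=\{i:u_i\ge\gamma/2\}$. Call an admissible $z$ *regular* if each set $I(u)$ of size at least $k/2$ contains more than $\rho k/4$ up entries of $z$.

For a given $u$, the Chernoff bound shows that $z^B$ fails this test with probability at most $e^{-\rho k/16}$. By (16),

$$\mathrm{Prob}(z^B\text{ is not regular})\le e^{-\rho k/32}. \tag{18}$$

We measure differences between measurement outcomes with the norm

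$$\|z\|_B:=\inf\big\{\|w\|_1+M\|z-T^Bw\|_\infty:\ w\text{ supported in }J_B\big\}. \tag{19}$$

The central estimate is that

$$\|z'-z\|_B\ge R\quad\text{if }z\text{ is regular, }z'\text{ is admissible, and }U(z')\ge U(z)+k. \tag{20}$$

Suppose that it fails. Then some $w$ supported in $J_B$ has $\|w\|_1<R$ and $\|z'-z-T^Bw\|_\infty<R/M\le\gamma/5$. With $u$ from (17), we have

$$|z_i'-z_i-u_i|\le2\gamma/5$$

outside an exceptional set of at most $\rho k/4$ indices.

At least $k$ indices are down in $z$ and up in $z'$. At these, $z_i'-z_i\ge19\gamma/20$, so the non-exceptional ones have $u_i\ge11\gamma/20$. It follows that $|I(u)|\ge k/2$.

Conversely, every non-exceptional $i\in I(u)$ has $z_i'-z_i\ge\gamma/10$. Since $z_i'\le a$, this forces $z_i\le a-\gamma/10$, so $z_i$ is not up. Thus $I(u)$ contains at most $\rho k/4$ up entries of $z$. This contradicts regularity and proves (20).

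**The observable.** Let $A_B$ be the set of regular vectors with $U\le\rho M+k$, and define

$$G_B(z):=\min\Big\{R,\ \inf_{z'\in A_B}\|z-z'\|_B\Big\},\qquad g(\vec y):=\frac1{2\kappa n}\sum_{B=1}^QG_B(T^B\vec y). \tag{21}$$

By (19), $\|T^Be_j\|_B\le1$ if $j\in J_B$, and $\|T^Be_j\|_B\le M\max_i|T^B_{ij}|$ in any case. Locality therefore gives $\sum_B\|T^Be_j\|_B\le2\kappa$ for every $j$. Since $G_B$ is 1-Lipschitz for $\|\cdot\|_B$, the observable $g$ is normalized on the entire state space.

The random variables $G_B:=G_B(z^B)$ are independent and lie in $[0,R]$. Chebyshev's inequality and $k^2\ge M$ give $\mathrm{Prob}(U(z^B)>\rho M+k)\le1/4$. Together with (18), this shows that $z^B\in A_B$ with probability at least $2/3$. By (20), $G_B=R$ whenever $U(z^B)\ge\rho M+2k$. We estimate this event by (9), absorbing the prefactor with the help of $k^2\ge M$. For a constant $c_0>0$ and all $\sqrt M\le k\le c_0M$, we obtain

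$$\mathrm{Prob}(G_B=0)\ge\frac23,\qquad\mathrm{Prob}(G_B=R)\ge e^{-Ck^2/M}. \tag{22}$$

**Variance and tails.** Choose $k=\lceil\sqrt M\rceil$. Then $R$ is of order $M^{3/4}/\ln M$, and (22) gives $\mathrm{Var}[G_B]\ge cR^2$. Independence yields

$$\mathrm{Var}[g_t]\ge\frac{cQR^2}{n^2}\ge\frac{c\sqrt M}{n\ln^2M},\qquad\text{while}\qquad0\le g\le\frac{C}{M^{1/4}\ln M}. \tag{23}$$

For the tails, put $\epsilon_*:=c_1M^{-1/4}/\ln M$ with a small constant $c_1\le1$.

If $0<\epsilon\le\epsilon_*$, we keep the same observable. We apply (9) to the variables $G_B/R$ with threshold $2\kappa n\epsilon/R$, which is in the allowed range when $c_1$ is small. A deviation $\epsilon$ thus has probability at least $c\exp(-Cn\epsilon^2M^{-1/2}\ln^2M)$. In this range, $\ln M\le4\ln(1/\epsilon)$.

If $\epsilon_*<\epsilon\le\epsilon_0\le1/e$, we choose instead

$$k=\big\lceil C_1M\epsilon^2\ln^2(1/\epsilon)\big\rceil.$$

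Since $\epsilon\ln(1/\epsilon)\ge c_1M^{-1/4}/4$, a large constant $C_1$ ensures $k\ge\sqrt M$. It also ensures $\Lambda\le2\ln(1/\epsilon)$ and $R\ge r\sqrt{C_1}M\epsilon/2\ge3\kappa^2M\epsilon$. With $C_1$ fixed, a small $\epsilon_0$ ensures $k\le c_0M$.

By (22), $E[G_B]\le R/3$. If all the $G_B$ equal $R$, then

$$g_t-E[g_t]\ge\frac{QR}{3\kappa n}\ge\frac{R}{3\kappa^2M}\ge\epsilon.$$

This event has probability at least $e^{-CQk^2/M}\ge\exp(-Cn\epsilon^4\ln^4(1/\epsilon))$. In this range, $1/\epsilon\le M$.

Altogether, under the three conditions of this subsection, for every $0<\epsilon\le\epsilon_0$ there is a normalized observable with

$$\mathrm{Prob}(g_t-E[g_t]\ge\epsilon)\ge c\exp\Big\{-Cn\epsilon^2\big(\epsilon^2+M^{-1/2}\big)\ln^4\min(1/\epsilon,M)\Big\}. \tag{24}$$

Convolution with a narrow smooth kernel preserves (1) and changes $g$ by an arbitrarily small amount, uniformly in the state. After adjusting the constants, the observables in (23) and (24) may therefore be taken smooth.

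## 3 Examples

### 3.1 Harmonic crystals in any dimension

On the torus $(\mathbb Z/L\mathbb Z)^d$ with $L\ge3$, consider

$$H=\frac12\sum_j\big(p_j^2+m^2q_j^2\big)+\frac12\sum_{\langle i,j\rangle}(q_i-q_j)^2, \tag{25}$$

where $m>0$ is fixed and the last sum runs over nearest-neighbor bonds. Here $\nu=2$. The mode with wave vector $\xi$ has frequency $\omega=\sqrt\Omega$, where

$$\Omega(\xi)=m^2+2\sum_{i=1}^d(1-\cos\xi_i).$$

In Fourier space, the flow is

$$\begin{pmatrix}\hat q(t)\\ \hat p(t)\end{pmatrix}=\begin{pmatrix}\cos\omega t&\omega^{-1}\sin\omega t\\-\omega\sin\omega t&\cos\omega t\end{pmatrix}\begin{pmatrix}\hat q(0)\\ \hat p(0)\end{pmatrix}. \tag{26}$$

Since $m\le\omega\le\sqrt{m^2+4d}$, the stability condition (10) holds uniformly in $t$ and $L$.

**The upper bound.** We use the usual contour argument for the harmonic light cone (see, for example, Ref. [14]). Let $F(\xi)$ be an entry of the matrix in (26), possibly multiplied by a fixed trigonometric polynomial, and put

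$$W(l):=(2\pi)^{-d}\int_{[-\pi,\pi]^d}F(\xi)e^{i\xi\cdot l}\,d\xi,\qquad l\in\mathbb Z^d.$$

The matrix entries are entire functions of $\Omega$. Their power series show that $|F|\le Ce^{vt}$ when all $|\mathrm{Im}\,\xi_i|\le1$, with a constant $v\ge1$. Shifting the contour by one unit in the direction of the largest component of $l$ gives $|W(l)|\le Ce^{vt-|l|}$, where $|l|$ is the maximum norm. Hence

$$\sum_{|l|>4vt}|W(l)|\le Ce^{-t}. \tag{27}$$

The corresponding convolution kernel on the torus is $\sum_{l'\in l+L\mathbb Z^d}W(l')$. Its absolute sum over torus distances greater than $4vt$ obeys the same bound.

Cut each axis into intervals with lengths between $\lfloor\tau\rfloor$ and $2\lfloor\tau\rfloor$, and use their products as blocks, with $b=(2\lfloor\tau\rfloor)^d$. Consider a perturbation $\delta\vec x$ supported in one block. There are at most $Cb$ sites within distance $4vt$ of that block. By (10) and the Cauchy–Schwarz inequality, they contribute at most $C\sqrt b\,\|\delta\vec x\|_2$ to $\|\Phi_t(\delta\vec x)\|_1$. By (27), the other sites contribute at most $C\|\delta\vec x\|_1\le C\sqrt b\,\|\delta\vec x\|_2$.

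This verifies (11). Equation (12) now proves the upper bounds (3), with constants depending only on $d$ and $m$.

**The lower bound.** Let $t_0\le t\le L$, with $t_0$ a large constant. Inverting (26) recovers the initial momenta from the state at time $t$. However, the coefficients of this inversion need not be flat, because waves disperse more slowly where the Hessian $\nabla^2\omega$ is singular. We suppress these waves with a filter of finite range. Define

$$\Delta(\xi):=\det\big(2\Omega\,\nabla^2\Omega-\nabla\Omega\,\nabla\Omega^{T}\big)=(4\omega^3)^d\det\nabla^2\omega. \tag{28}$$

This is a real, even trigonometric polynomial, and $\Delta(0)=(4m^2)^d\ne0$. For an even integer $N$ specified below, write $\Delta^N=\sum_l\phi_le^{i\xi\cdot l}$. The coefficients $\phi_l$ are real, not all zero, and supported in a cube of odd side $D$ centered at the origin. None of this depends on $t$ or $L$. Our measurements are

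$$z_i:=\sum_l\phi_l\,p_{i+l}(0),\qquad\text{that is,}\qquad\hat z=\Delta^N\big[\omega\sin(\omega t)\,\hat q(t)+\cos(\omega t)\,\hat p(t)\big]. \tag{29}$$

Put $\sigma:=\lfloor t/D\rfloor$ and place $Q:=\lfloor L/(D\sigma)\rfloor^d$ disjoint cubes of side $D\sigma$ in the torus. Divide each cube $B$ into $M:=\sigma^d$ cells of side $D$. The rows of $T^B$ are the measurements (29) at the centers of these cells. Then $M$ is of order $t^d$, and $n/(2D)^d\le QM\le n$. It remains to check the three conditions of section 2.3.

*Gap.* Let the initial momenta be i.i.d. The initial positions play no role and may, for instance, be zero. Different measurements involve disjoint cells, so they are i.i.d. as well. We treat two kinds of momentum distribution.

(a) The momenta take finitely many values, and at least two. Then the same is true of $z_i$. We take $a$ to be its largest value and $\gamma$ the distance to its second largest value.

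(b) The momenta lie in $[-1,-1+\eta]\cup[1-\eta,1]$, and both intervals have positive probability. This allows smooth densities. Put $a:=\sum_l|\phi_l|$ and $\gamma:=\min_{\phi_l\neq0}|\phi_l|$, and assume $\eta\le\gamma/(20a)$. If $p_{i+l}(0)$ has the sign of $\phi_l$ whenever $\phi_l\ne0$, then $z_i\in[a-\gamma/20,a]$. Otherwise, $z_i\le a-\gamma$.

In both cases, the probability $\rho$ of an up entry is a fixed number in $(0,1)$.

*Flatness.* We use the following theorem of Sogge and Stein [9]. There is an even integer $N$, depending only on $d$, such that for every smooth hypersurface $S\subset\mathbb R^{d+1}$ with Gaussian curvature $\mathcal K$, every $\psi\in C_c^\infty(S)$, and every nonzero $\zeta\in\mathbb R^{d+1}$,

$$\Big|\int_Se^{i\zeta\cdot x}\,\mathcal K(x)^N\psi(x)\,dS(x)\Big|\le C_{S,\psi}\,|\zeta|^{-d/2}. \tag{30}$$

We use this $N$ in (29) and take $S$ to be the graph of $\omega$. By (28), $\Delta^N$ equals $\mathcal K^N$ times a smooth function. After a finite partition of unity in $\xi$, we can apply (30) with $\zeta=(l,\pm t)$. For both multipliers in (29), this gives $|W(l)|\le Ct^{-d/2}$, uniformly in $l$.

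Since $t\le L$, at most $(8v+1)^d$ points of $l+L\mathbb Z^d$ lie within distance $4vt$ of the origin. The other points contribute at most $Ce^{-t}$ by (27). The entries of $T^B$ are therefore at most $Ct^{-d/2}$ in modulus, which is (13).

*Locality.* Let $J_B$ contain both coordinates of every site within distance $4vt$ of the cube $B$. Then $|J_B|\le CM$. The cubes are disjoint and have sides between $t/2$ and $t$, so each coordinate belongs to a bounded number of the $J_B$. By (27), the left-hand side of (14) is at most $Ce^{-t}\le C/M$.

Equations (23) and (24) now prove the lower bounds (4) and (5), for all $t_0\le t\le L$ and all momentum distributions of type (a) or (b). The constants depend on $d$, $m$ and that distribution.

**Comparison with Ref. [3].** A better estimate of $K(t)$ could not have produced (3). By Parseval's identity, a row of $T^B$ has squared Euclidean norm at least $\min(m^2,1)\sum_l\phi_l^2$. By flatness, its $\ell^1$ norm is at least $ct^{d/2}$. By (26) and (29), that norm is at most $K(t)\sum_l|\phi_l|$. Together with (11), this shows that the optimal $K(t)$ is of order $t^{d/2}$ for $t_0\le t\le L$.

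Ref. [3] also admits observables which are steeper than (1). It requires bounded derivatives and $\sum_ic_i^2\to0$, where $c_i$ bounds the effect of changing one coordinate. For this class, typicality can be lost altogether when $t$ grows with $n$.

To see this, take $q_j(0)=0$, let the $p_j(0)$ be independent fair signs, and set $t=L$, so that $M$ is of order $n$. By (10) and Hoeffding's inequality, all coordinates of $\vec x(L)$ lie in $[-C\sqrt{\ln n},C\sqrt{\ln n}]$ with probability at least $1-1/n$. Let $\Pi$ truncate each coordinate to this interval. With $g$ from (23), define

$$g^*(\vec x):=n^{1/4}(\ln n)\,g(\Pi\vec x).$$

This observable is bounded independently of $n$, and its partial derivatives are at most $n^{-3/4}\ln n$. The truncation gives $\sum_ic_i^2\le Cn^{-1/2}\ln^3n\to0$ and changes the variance by only $O(1/n)$. Thus (23) gives $\mathrm{Var}[g^*(\vec x(L))]\ge c$ for large $n$.

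Conversely, if all partial derivatives of an observable are at most $\lambda_n$, then (3) bounds its variance by $C\lambda_n^2n^{3/2}$ at all times. Up to a logarithm, the threshold for typicality uniformly in time and in the initial product distribution is therefore $\lambda_n=n^{-3/4}$. At any fixed time, $\lambda_n=o(n^{-1/2})$ suffices.

### 3.2 Finite harmonic crystals at late times

One might suspect that the large fluctuations disappear after the waves have circled the torus many times. We show that they persist if $d=1$ or $L$ is prime, provided that $m$ lies outside a countable set. The momenta are again of type (a) or (b).

First, each frequency belongs to at most $2^dd!$ wave vectors. This is clear for $d=1$. For prime $L$, the number $m^2+2d-\Omega(\xi)$ is the sum of the $2d$ roots of unity $e^{\pm i\xi_1},\dots,e^{\pm i\xi_d}$. The equality of two such sums gives an integer polynomial of degree less than $L$ which vanishes both at $e^{2\pi i/L}$ and at $1$. The minimal polynomial of $e^{2\pi i/L}$ has degree $L-1$, so this polynomial is zero. The two wave vectors thus agree up to signs and a permutation of their components.

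Second, the distinct frequencies are linearly independent over $\mathbb Q$ for all $m$ outside a countable set. They have the form $\sqrt{m^2+\beta_j}$ with distinct $\beta_j\ge0$. A nontrivial integer combination of them is analytic in $m^2$ to the right of its rightmost branch point. It is not identically zero, since its derivative diverges at that point. Hence it has countably many zeros. We exclude these zeros for all combinations and all $L$.

By the Kronecker–Weyl theorem, the phases $\omega t$ of the distinct frequencies are then distributed, in the long-time average, as independent uniform angles.

We now dispense with the filter and let $T$ be the matrix with $T\vec x(t)=\vec p(0)$. It has at most $2n$ different entries, namely

$$\frac1n\sum_\xi\cos(\xi\cdot l)\cos(\omega t),\qquad\frac1n\sum_\xi\cos(\xi\cdot l)\,\omega\sin(\omega t). \tag{31}$$

Group the terms with equal frequency. For independent uniform phases, each entry is then a sum of at most $n$ independent centered terms bounded by $C/n$. Hoeffding's inequality and a union bound show that, with probability at least $1-1/n$, all entries are smaller in modulus than $h/\sqrt n$, where $h:=C\sqrt{\ln n}$. This is an open condition on the phases. It therefore holds on a set of times whose lower density in $[0,\infty)$ is at least $1-1/n$.

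At any such time, apply section 2.3 to the random vector $\vec y=h\vec x(t)$ and the single matrix $T/h$. We take $Q=1$, $M=n$, $\kappa=2$, and let $J_1$ contain all columns. The measurements are the initial momenta themselves, which have the required gap because $\eta\le1/20$ in case (b). If $\tilde g$ is the observable from (23), then $g(\vec x):=\tilde g(h\vec x)/h$ is normalized. It is also translation invariant, since $T$ commutes with translations and every step of the construction respects them.

For large $n$, under the stated assumptions on $d$, $L$, $m$ and the momenta, each time in this set thus admits a normalized, translation-invariant observable with

$$\mathrm{Var}[g_t]\ge\frac{c}{\sqrt n\,\ln^3n}. \tag{32}$$

This matches the late-time upper bound $C/\sqrt n$ of (3), up to the logarithm.

## 4 Summary and Conclusions

For the pinned harmonic crystal, we have found, up to logarithms, the best typicality bounds that hold for all normalized observables and all bounded product initial distributions. Until waves have crossed the sample, the largest variance grows as $t^{d/2}/n$. The factor $K(t)^2$ in the variance bound of Ref. [3] can thus be reduced to $K(t)$, but to no smaller power. Uniformly in time, the optimal variance is $n^{-1/2}$ and the optimal tail exponent is $n\epsilon^4$.

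Two consequences follow. Stability and the absence of chaos do not preserve the $1/n$ law. Also, the shape of the single-site distribution, which is irrelevant for the fixed-time bounds, matters at long times. Uniformly distributed initial data keep the variance $O(1/n)$ forever, while random signs do not.

The extremal observables are built from the dynamics and are far from simple. Some such complexity is unavoidable, since section 2.2 shows that averages of smooth local terms behave normally. Our lower bounds therefore limit theories that cover *all* macroscopic observables, and they leave room for better estimates on smaller classes.

We have not determined the correct logarithmic factors. Nor have we treated distributions between the two extremes, such as densities with an interior zero. It is also open whether the growth law $t^{d/2}$ survives at long times when a fixed anharmonicity is added.

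## References

[1] C. Bartsch and J. Gemmer, Phys. Rev. Lett. **102**, 110403 (2009).

[2] P. Reimann and J. Gemmer, Physica A **552**, 121840 (2020).

[3] N. Nessi and P. Reimann, *Dynamical typicality in classical lattice systems*, arXiv:2510.24521.

[4] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Chapter 1.

[5] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Exposé V.

[6] M. Rudelson and R. Vershynin, *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math. **61**, 1025 (2008).

[7] I. Haviv and O. Regev, *The restricted isometry property of subsampled Fourier matrices*, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (2016).

[8] O. L. Mangasarian and B. Recht, *Probability of unique integer solution to a system of linear equations*, Eur. J. Oper. Res. **214**, 27 (2011).

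[9] C. D. Sogge and E. M. Stein, *Averages of functions over hypersurfaces in $\mathbb R^n$*, Invent. Math. **82**, 543 (1985).

[10] J.-R. Chazottes, P. Collet, and F. Redig, *Coupling, concentration inequalities and stochastic dynamics*, arXiv:0708.2152; *Evolution of Gaussian concentration bounds under diffusions*, arXiv:1903.07915.

[11] J.-R. Chazottes, S. Gallo, and D. Takahashi, *Finitary coding and Gaussian concentration for random fields*, arXiv:2602.14618.

[12] M. Baldovin, M. Cattaneo, D. Lucente, P. Muratore-Ginanneschi, and A. Vulpiani, *Thermalization in high-dimensional systems: the (weak) role of chaos*, arXiv:2603.29614.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence* (Oxford University Press, 2013).

[14] H. Raz and R. Sims, *Lieb-Robinson bounds for classical anharmonic lattice systems*, arXiv:0902.0025.
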